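# ON THE NUMBER OF EXAMPLES NEEDED TO LEARN A TARGET FUNCTION

Claude

*Autonomous unpublished manuscript*

> *Since all models are wrong the scientist must be alert to what is importantly wrong.*
>
> G.E.P. Box

## Introduction

(1) In the theory of Cucker and Smale [7], the regression function need not belong to the hypothesis space $\mathcal H$. The object to be learned is its best approximation in $\mathcal H$, the *target function* $f_{\mathcal H}$. Their first chapter asks how large a sample must be for the least squares solution $f_{\mathbf z}$ to make $\int(f_{\mathbf z}-f_{\mathcal H})^2$ small. For convex $\mathcal H$, their Theorem C\* and Corollary 1 give a bound in terms of covering numbers.

We determine how far such a bound can be improved, allowing both a finer measure of the size of $\mathcal H$ and an arbitrary algorithm. We take outputs in $[-1,1]$, the worst case over all measures, and hypothesis spaces which are compact, convex and symmetric, of radius one in the uniform norm.

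It is known that the covering number bound can be replaced by a local Gaussian complexity $\varepsilon_m(\mathcal H)$, where $m$ is the number of examples. Our main result, Theorem A, says that the improvement ends there.

> *Every such $\mathcal H$ has an arbitrarily small perturbation $\mathcal H'$ on which, for all large $m$, no algorithm finds the target function with squared error of smaller order than $\varepsilon_m(\mathcal H)$.*

Thus least squares is optimal on $\mathcal H'$, up to a factor depending only on the size of the perturbation. No growth condition on covering numbers is assumed and no logarithm is lost.

Suppose for instance that $\ln\mathcal N(\mathcal H,\eta)\le A\eta^{-p}$. The squared error guaranteed in [7] has order $m^{-1/(1+p)}$. We show that the best guarantee which any algorithm can give under this hypothesis has order

$$
\omega_p(m)=\begin{cases} m^{-2/(2+p)} & p<2,\\ m^{-1/2}\ln(2m) & p=2,\\ m^{-1/p} & p>2.\end{cases}
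$$

The perturbation cannot be omitted from Theorem A. On the Hölder–Zygmund space of exponent $\alpha<n/2$ over the $n$-torus we exhibit two norms, as close to each other as one likes, with the following behavior. For the first unit ball, least squares finds the target function at the rate $m^{-2\alpha/(2\alpha+n)}$. For the second, the optimal rate is the slower $m^{-\alpha/n}$ (Theorem C). So the rate is not an invariant of the space up to equivalence of norms.

(2) The upper bounds are not new. Local complexity bounds are in [3], [11], and $\omega_p$ appears as an upper bound in [15]. For the estimation of projections see also [4], [18].

The closest earlier lower bounds are of three kinds.

(a) When the regression function lies in $\mathcal H$, the optimal rate is governed by entropy, and under the hypothesis above it is at most of order $m^{-2/(2+p)}$ for every $p$ ([15], [22]). Mendelson [13] shows that, for subgaussian convex classes and independent noise, Gaussian complexity can be replaced by a smaller local entropy. Lower bounds of this kind settle the case $p<2$, but cannot reach $\varepsilon_m(\mathcal H)$ in general.

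(b) Slower rates are known for least squares itself. See Birgé and Massart [5], Chatterjee [6] and, recently, Wang [20]. A related effect for log-concave projections is in [2]. These results leave room for better algorithms.

(c) Rakhlin, Sridharan and Tsybakov [15] bound the *excess error* from below for all algorithms, and Liang, Rakhlin and Sridharan [11] do so by a difference of two offset Rademacher averages. On a convex space the excess error dominates the squared distance to $f_{\mathcal H}$, so these bounds do not pass to the distance.

(3) A simplified case shows the idea. Consider functions with values $\pm\eta$ at $d$ points. Keep a random family of $2^{cd}$ sign patterns, with $c$ small, give these functions a value of order $\sqrt\eta$ at one more point $x_0$, and take the convex hull with $0$. With suitable weights, the target function is of order $\sqrt\eta$ at $x_0$ when the outputs follow one of the chosen patterns, and vanishes when they follow a fresh random pattern. Far fewer than $cd$ examples do not tell these situations apart.

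For a general $\mathcal H$ there is no cube to start from, and many scales may contribute. We replace the random family by a random subtree of the tree in Talagrand's majorizing measure theorem [17]. That a random code can imitate a distribution is Wyner's soft covering principle [21], of which layered versions appear in [8]. We control it by hypercontractivity, in the spirit of [1]. The comparison of two mixtures is a classical method (see [19]), and random subsets are used in a similar way for Wasserstein distances in [14].

## Chapter I: The Distance to the Target Function

### 1. A formal setting

Let $X$ be a compact metric space, $Z=X\times[-1,1]$, and $\rho$ a Borel probability measure on $Z$ with marginal $\rho_X$. Write $\|\ \|_\rho$ for the norm of $L^2(\rho_X)$ and $\mathcal E(f)=\int(f(x)-y)^2d\rho$. For a sample $\mathbf z\in Z^m$ drawn from $\rho^m$, the corresponding empirical mean is $\mathcal E_{\mathbf z}(f)$.

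Let $\mathcal K\subset\mathcal C(X)$ be compact and convex. The target function $f_{\mathcal K}$ minimizes $\mathcal E$ over $\mathcal K$, and $f_{\mathbf z}$ is any measurable choice of a minimizer of $\mathcal E_{\mathbf z}$ over $\mathcal K$. The target function is unique in $L^2(\rho_X)$, and is characterized among the elements of $\mathcal K$ by

$$
\int (y-f_{\mathcal K})(f-f_{\mathcal K})\,d\rho\le0\qquad\text{for all }f\in\mathcal K. \tag{1}
$$

Put $\mathcal E_{\mathcal K}(f)=\mathcal E(f)-\mathcal E(f_{\mathcal K})$ and $\mathcal E_{\mathcal K,\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_{\mathcal K})$. By (1), $\|f-f_{\mathcal K}\|_\rho^2\le\mathcal E_{\mathcal K}(f)$ for $f\in\mathcal K$.

An *algorithm* is any real Borel function $(\mathbf z,x)\mapsto\hat f_{\mathbf z}(x)$ on $Z^m\times X$. It may depend on $\mathcal K$, and its output need not lie in $\mathcal K$. We call $\mathcal K$ *$(m,\varepsilon)$-hard* if for every algorithm there is a $\rho$ with

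$$
\operatorname*{Prob}_{\mathbf z\in Z^m}\{\|\hat f_{\mathbf z}-f_{\mathcal K}\|_\rho^2\ge\varepsilon\}\ge\tfrac13 .
$$

In that case the *optimal error*

$$
\mathcal R_m(\mathcal K)=\inf_{\hat f}\sup_\rho\mathbf E\|\hat f_{\mathbf z}-f_{\mathcal K}\|_\rho^2
$$

is at least $\varepsilon/3$.

A *ball* is a compact, convex, symmetric set $\mathcal H\ne\{0\}$ in $\mathcal C(X)$ with $\max_{f\in\mathcal H}\|f\|_\infty\le1$. It is *normalized* if equality holds. Up to scaling, these are the spaces of the general setting in [7, Chapter I, Remark 5]. We write $\mathcal N(\mathcal H,\eta)$ for the covering number in the uniform norm, and $\dim\mathcal H$ for the dimension of the span. The letters $c,C$ denote positive constants, absolute unless we say otherwise.

### 2. Gaussian complexity

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $|t|$ the Euclidean norm. The *width* of a compact set $T\subset\mathbb R^d$ is

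$$
w(T)=\int\max_{t\in T}\langle g,t\rangle\,d\gamma(g).
$$

We use three standard facts (see [10], [17]).

- **(G1)** The variance of $\max_T\langle g,t\rangle$ is at most $\max_T|t|^2$.
- **(G2)** If $\Phi:T\to\mathbb R^d$ is $\Lambda$-Lipschitz, then $w(\Phi(T))\le\Lambda w(T)$.
- **(G3)** If $T$ is finite, then $w(T)\le\max_T|t|\sqrt{2\ln\#T}$.

For $\mathbf x\in X^m$ let $f[\mathbf x]=(f(x_1),\dots,f(x_m))$, with the same notation for sets of functions. For a ball $\mathcal H$ define

$$
G_m(r)=\sup_{\mathbf x\in X^m}w\big(\{t\in\mathcal H[\mathbf x]:|t|\le r\}\big).
$$

The function $G_m$ is positive and nondecreasing on $(0,\infty)$, and $G_m(r)/r$ is nonincreasing by convexity of $\mathcal H$. Hence $G_m$ is continuous and there is a unique $r_m>0$ with $G_m(r_m)=r_m^2$. The *Gaussian complexity* of $\mathcal H$ is

$$
\varepsilon_m=\varepsilon_m(\mathcal H)=r_m^2/m .
$$

**Lemma 1.**

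(i) *$\varepsilon_m\le\min\{1,\dim\mathcal H/m\}$, and $\varepsilon_m\to0$.*

(ii) *If $\mathcal H$ is normalized, then $\varepsilon_m\ge2/(\pi m)$.*

(iii) *For every integer $L\ge1$, $r_{Lm}\ge r_m$.*

(iv) *For every $r>0$, $r_m^2\ge\min\{G_m(r),\,G_m(r)^2/r^2\}$.*

*Proof.* We have $G_m(r)\le r\sqrt{\min\{m,\dim\mathcal H\}}$. By (G3), also $G_m(r)\le m\eta+\sqrt{2m\ln\mathcal N(\mathcal H,\eta)}$ for every $\eta>0$. This gives (i).

For (ii), place all the $x_i$ at a point where some $f\in\mathcal H$ equals $1$. Then $G_m(r)\ge r\sqrt{2/\pi}$ for $r\le1$. For (iii), repeat each point $L$ times and replace $f$ by $f/\sqrt L$. This preserves norms and distances, so $G_{Lm}\ge G_m$.

Finally, $G_m(r)\le r_m^2$ if $r\le r_m$, and $G_m(r)/r\le r_m$ otherwise. □

The following upper bound is a form of results in [3], [11]. A proof is given in the Appendix.

**Proposition 1.** *Let $\mathcal K$ be a compact convex subset of a ball $\mathcal H$. For all $\rho$ and $m$,*

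$$
\mathbf E\sup_{f\in\mathcal K}\big(\mathcal E_{\mathcal K}(f)-2\mathcal E_{\mathcal K,\mathbf z}(f)\big)\le C\big(\varepsilon_m(\mathcal H)+1/m\big).
$$

*The same bound therefore holds for $\mathbf E\|f_{\mathbf z}-f_{\mathcal K}\|_\rho^2$. If $\mathcal H$ is normalized, the term $1/m$ may be omitted.*

### 3. The main results

**Theorem A.** *Let $\mathcal H$ be a normalized ball and $0<\kappa\le1/2$. There is a ball $\mathcal H'$ with*

$$
(1-\kappa)\mathcal H\subset\mathcal H'\subset\mathcal H
$$

*which is $(m,\,c\kappa^2\varepsilon_m(\mathcal H))$-hard for every $m\ge m_0(\mathcal H,\kappa)$. Consequently, for these $m$,*

$$
\tfrac c3\,\kappa^2\varepsilon_m(\mathcal H)\le\mathcal R_m(\mathcal H')\le C\varepsilon_m(\mathcal H),
$$

*and least squares over $\mathcal H'$ satisfies the upper bound.*

Note that one space $\mathcal H'$ serves for all large $m$. If the space may depend on $m$ and need only be contained in $\mathcal H$, no threshold is needed. By a *polytope* we mean the convex hull of finitely many functions.

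**Theorem B.** *For every $m\ge1$, every normalized ball $\mathcal H$ contains a polytope which is $(m,\,c\,\varepsilon_m(\mathcal H))$-hard. Hence, with $\mathcal K$ ranging over the compact convex subsets of $\mathcal H$,*

$$
\tfrac c3\,\varepsilon_m(\mathcal H)\le\sup_{\mathcal K}\mathcal R_m(\mathcal K)\le C\varepsilon_m(\mathcal H).
$$

*Remark 1.* Consider any upper bound for $\mathcal R_m$ which is valid for all compact convex spaces and does not increase when the space shrinks. By Theorem B, its value at each normalized ball is at least $\frac c3\varepsilon_m(\mathcal H)$. This limits all bounds which use only an upper estimate on covering numbers, combinatorial dimensions or Rademacher averages, whatever algorithm they concern.

## Chapter II: Lower Bounds

Throughout this chapter $\mathcal H$ is a normalized ball. We fix $\phi\in\mathcal H$ and $x_0\in X$ with $\phi(x_0)=1$.

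### 1. From polytopes to norms

The next proposition is the main step. Its auxiliary measure $\nu$ will be used to push the target function onto a prescribed face of $\mathcal H'$.

**Proposition 2.** *There are absolute constants $L\in\mathbb N$ and $r_*,c>0$ with the following property. Let $X_0\subset X$ contain $x_0$ and have at most three points, and let $d$ satisfy $r_d\ge r_*$. Then there is a polytope $\mathcal K\subset\mathcal H$, each element of which agrees on $X_0$ with a multiple of $\phi$, such that the following holds.*

*For every probability measure $\nu$ on $X_0\times[-1,1]$ with $\int y\phi\,d\nu=0$, every $m\le d/L$ and every algorithm, there are a probability measure $\rho$ on $Z$ and a number $\lambda\ge1/100$ with*

(a) *$\operatorname{Prob}\{\|\hat f_{\mathbf z}-f_{\mathcal K}\|_\rho^2\ge c\,\varepsilon_d\}\ge1/3$, and*

(b) *$\big|\int(y-f_{\mathcal K})f\,d\rho-\lambda\int yf\,d\nu\big|\le62\,\varepsilon_d^{1/4}$ for all $f\in\mathcal H$.*

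We first deduce the two theorems. The case of small $r_m$ is covered by a two-point argument.

**Lemma 2.** *A compact convex set containing $0$ and $\phi/2$ is $(m,1/(16m))$-hard for all $m$.*

*Proof.* Let $\rho_0,\rho_1$ be the measures on $\{x_0\}\times\{-1,1\}$ for which $y$ has mean $0$ and $\mu=1/(2\sqrt m)$ respectively. The target functions take the values $0$ and $\mu$ at $x_0$. The $\chi^2$ divergence of $\rho_1^m$ from $\rho_0^m$ is $(1+\mu^2)^m-1\le e^{1/4}-1$, so their total variation distance is at most $\frac12(e^{1/4}-1)^{1/2}<\frac13$. Therefore

$$
\rho_0^m\{\hat f_{\mathbf z}(x_0)\ge\mu/2\}+\rho_1^m\{\hat f_{\mathbf z}(x_0)<\mu/2\}\ge\tfrac23 .
$$

One of the two terms is at least $1/3$. □

*Proof of Theorem B.* Let $d=Lm$. If $r_d<r_*$, then $\varepsilon_m\le r_*^2/m$ by Lemma 1(iii), and Lemma 2 applies to the segment from $0$ to $\phi$. Otherwise use Proposition 2(a) with $X_0=\{x_0\}$ and $\nu$ the unit mass at $(x_0,0)$, noting that $\varepsilon_d\ge\varepsilon_m/L$. The upper bound is Proposition 1. □

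*Proof of Theorem A.* The upper bound is again Proposition 1. If $\dim\mathcal H\le2$, then $\varepsilon_m\le2/m$, and $\mathcal H'=\mathcal H$ will do by Lemma 2.

Otherwise choose $X_0=\{x_0,x',x''\}$ so that the three evaluations are linearly independent on the span of $\mathcal H$. Define

$$
\Pi f=\big(f(x')-\phi(x')f(x_0),\ f(x'')-\phi(x'')f(x_0)\big)\in\mathbb R^2 .
$$

Then $B=\Pi\mathcal H$ is a symmetric convex body in the plane, and $\Pi$ vanishes on $\phi$ and on the polytopes of Proposition 2.

*The space.* For $j\ge1$ let

$$
I_j=\{d:\ r_d\ge r_*,\ \ 2^{-j}<\varepsilon_d\le2^{1-j}\}.
$$

This set is finite by Lemma 1(i). If it is nonempty, let $d_j=\max I_j$ and let $\mathcal K_j$ be the polytope of Proposition 2 for $d_j$. If it is empty, let $\mathcal K_j=\{0\}$.

Put $\theta=\kappa/3$, $R=\max_{b\in B}|b|$ and $R'=(1-2\theta)R$. The circle of radius $R'$ about $0$ meets the interior of $(1-\theta)B$. So there are $\zeta_0\in\mathbb R$ and $0<\zeta\le1$ such that the unit vectors $e_j$ of argument $\zeta_0+\zeta/j$ satisfy $R'e_j\in(1-\theta)B$ for all $j$. Choose $v_j\in(1-\theta)\mathcal H$ with $\Pi v_j=R'e_j$, and let $\mathcal H'$ be the closed convex hull of

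$$
\mathcal G=(1-\kappa)\mathcal H\ \cup\ \bigcup_{j\ge1}\pm(v_j+\theta\mathcal K_j).
$$

This is a ball between $(1-\kappa)\mathcal H$ and $\mathcal H$.

If $f\in\mathcal G$ is not in $v_j+\theta\mathcal K_j$, there are three possibilities: $|\Pi f|\le R'-\theta R$, or $\Pi f=-R'e_i$ for some $i$, or $\Pi f=R'e_i$ with $i\ne j$. For $i\neq j$ the angle between $e_i$ and $e_j$ lies between $\zeta/(j(j+1))$ and $1$. In every case

$$
\langle e_j,\Pi f\rangle\le R'-c_1j^{-4}, \tag{2}
$$

where $c_1>0$ depends only on $\mathcal H$ and $\kappa$.

*The measure.* Fix $m$ and an algorithm $\hat f$. If $r_{Lm}<r_*$, Lemma 2 applied to $\mathcal H'$ gives the result as before. Otherwise $Lm\in I_j$ for some $j$, and

$$
m\le d_j/L,\qquad \varepsilon_{d_j}\ge\varepsilon_{Lm}/2\ge\varepsilon_m/(2L).
$$

Since $2^{-j}<\varepsilon_{Lm}$, the index $j$ is as large as we please when $m_0$ is large.

Write $\langle e_j,\Pi f\rangle=\sum_{x\in X_0}a_xf(x)$, where $|a_x|\le2$. Let $\nu$ be uniform on the three points $(x,a_x/2)$. Then

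$$
\int yf\,d\nu=\tfrac16\langle e_j,\Pi f\rangle,
$$

which vanishes for $f=\phi$.

The map $\Theta(x,y)=(x,v_j(x)+\theta y)$ sends $Z$ into $Z$. Apply Proposition 2 to $\mathcal K_j$, $\nu$ and the algorithm $\mathbf z\mapsto(\hat f_{\Theta\mathbf z}-v_j)/\theta$. Let $\rho$ be the resulting measure, $\rho'$ its image under $\Theta$, and $f^*=v_j+\theta f_{\mathcal K_j}$, where $f_{\mathcal K_j}$ is taken with respect to $\rho$.

We claim that $f^*$ is the target function of $\rho'$ in $\mathcal H'$. By (1) it suffices to show, for $f\in\mathcal G$, that

$$
\frac1\theta\int(y-f^*)(f-f^*)\,d\rho'=\int(y-f_{\mathcal K_j})(f-f^*)\,d\rho\le0 .
$$

For $f\in v_j+\theta\mathcal K_j$ this is (1) for $\mathcal K_j$. For the other $f$, we have $f-f^*\in2\mathcal H$ and $\Pi f^*=R'e_j$. By (b) and (2) the integral is at most

$$
-\frac{c_1}{600\,j^4}+124\cdot2^{(1-j)/4},
$$

which is negative for large $j$. This proves the claim for $m\ge m_0(\mathcal H,\kappa)$.

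By (a), a sample from $\rho'$ now gives

$$
\|\hat f_{\mathbf z}-f^*\|_{\rho'}^2\ge c\,\theta^2\varepsilon_{d_j}\ge\frac{c\,\kappa^2}{18L}\,\varepsilon_m
$$

with probability at least $1/3$. □

### 2. Thinning a Gaussian process

We turn to the tools for Proposition 2. Fix a rate $\beta>0$. Given $g\in\mathbb R^d$, let $N_1,\dots,N_d$ be independent Poisson variables with means $\beta|g_i|$, and put

$$
\xi=(N_1\operatorname{sgn}g_1,\dots,N_d\operatorname{sgn}g_d)\in\mathbb Z^d .
$$

If $g$ has law $\pi$, we denote the law of $\xi$ by $P_\pi$.

The next result says that the maximizer of a Gaussian process can be confined to a set of much smaller width, by a change of measure which is almost invisible from $\xi$.

**Proposition 3.** *There are absolute constants $\beta,C_1>0$ with the following property. For every $d$, every finite nonempty $S\subset\mathbb R^d$ and every Borel set $\Omega\subset\mathbb R^d$, there are a nonempty $S'\subset S$ and a probability measure $\pi$ on $\mathbb R^d$ such that*

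(i) *$w(S')\le w(S)/400+C_1\operatorname{diam}S$;*

(ii) *$\max_{t\in S'}\langle g,t\rangle=\max_{t\in S}\langle g,t\rangle$ for $\pi$-almost every $g$;*

(iii) *$\|P_\pi-P_\gamma\|_{TV}+\pi(\Omega^c)\le\gamma(\Omega^c)+1/100$.*

For a Borel set $A$ with $\gamma(A)>0$, let $\gamma_A$ be $\gamma$ conditioned on $A$, and let $D_A$ be the density of $P_{\gamma_A}$ with respect to $P_\gamma$. In this section $\|\ \|_2$ is the norm of $L^2(P_\gamma)$ and $\|\ \|_q$ is that of $L^q(\gamma)$.

**Lemma 3.** *For every $q>2$ there is a $\beta>0$ such that, for all $d$ and $A$,*

$$
\|D_A\|_2\le\gamma(A)^{-1/q}.
$$

*Proof.* Let $T\varphi(g)=\mathbf E(\varphi(\xi)\mid g)$. We show that, for small $\beta$,

$$
\|T\varphi\|_q\le\|\varphi\|_2. \tag{3}
$$

First let $d=1$ and $\beta\le1$. Let $p_g$ be the law of $\xi$ given $g$, and put

$$
\chi(g)^2=\sum_{k\in\mathbb Z}\frac{p_g(k)^2}{P_\gamma(k)}-1 .
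$$

Jensen's inequality gives $P_\gamma(0)\ge e^{-\beta}$. For $k\ne0$, integrating only over $1\le|g|\le2$ gives $P_\gamma(k)\ge c\beta^{|k|}/|k|!$. Also $p_g(k)\le(\beta|g|)^{|k|}/|k|!$. Hence

$$
\chi(g)^2\le e^\beta-1+C(e^{\beta g^2}-1).
$$

By dominated convergence we may choose $\beta$ so that $(q-1)\|\chi\|_q^2\le1$.

For $a\in\mathbb R$ and $u\in L^q(\gamma)$ of mean zero one has (see [16])

$$
\|a+u\|_q^2\le a^2+(q-1)\|u\|_q^2 .
$$

Indeed, this is clear for $a=0$. For $a\ne0$, the function $s\mapsto\|a+su\|_q^2$ has derivative $0$ at $0$, and second derivative at most $2(q-1)\|u\|_q^2$ by Hölder's inequality.

Write $\varphi=a+\varphi_0$ with $\varphi_0$ of mean zero. Then $T\varphi_0$ has mean zero, and $|T\varphi_0|\le\chi\,\|\varphi_0\|_2$ by Cauchy–Schwarz. Thus $\|T\varphi\|_q^2\le a^2+\|\varphi_0\|_2^2$, which is (3) for $d=1$.

For general $d$ the operator $T$ is a tensor power. Apply (3) in one coordinate, interchange the $L^2$ norm in that coordinate with the $L^q$ norm in the others by Minkowski's integral inequality, and use induction. This proves (3) with the same $\beta$.

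Finally, $D_A\le1/\gamma(A)$ is bounded, and

$$
\|D_A\|_2^2=\frac1{\gamma(A)}\int_ATD_A\,d\gamma\le\gamma(A)^{-1/q}\|TD_A\|_q\le\gamma(A)^{-1/q}\|D_A\|_2 .\qquad\square
$$

We also need the majorizing measure theorem. A sequence of partitions $(\mathcal P_j)_{j\ge0}$ of $S$ is *admissible* if $\mathcal P_0=\{S\}$, each partition refines the preceding one, and $\#\mathcal P_j\le2^{2^j}$. Let $\mathcal P_j(t)$ be the cell containing $t$, and call

$$
\max_{t\in S}\sum_{j\ge0}2^{j/2}\operatorname{diam}\mathcal P_j(t)
$$

the *cost* of the sequence.

**Theorem 1** (Talagrand [17, Chapter 2])**.** *There is an absolute constant $K$ such that every finite $S\subset\mathbb R^d$ has an admissible sequence of cost at most $Kw(S)$, and every admissible sequence has cost at least $w(S)/K$.*

*Proof of Proposition 3.* Fix an integer $a\ge1$ with $K^22^{-a/2}\le1/400$. Let $q=2^{a+2}$ and take $\beta$ from Lemma 3. Put

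$$
j_0=a+5,\qquad n_j=2^{2^{j-a}}\quad(j\ge j_0).
$$

Choose an admissible sequence for $S$ of cost at most $Kw(S)$. Take $J\ge j_0$ with $2^{2^J}\ge\#S$. We may assume that $\mathcal P_j$ consists of singletons for $j\ge J$, since this does not raise the cost.

Let $t(g)$ be the first maximizer of $\langle g,t\rangle$ in a fixed ordering of $S$. We identify a cell $A\subset S$ with the event $\{g:t(g)\in A\}$. Cells of probability zero will never be drawn, and are omitted from sums.

Grow a random tree whose nodes are labeled by cells. The root has level $j_0-1$ and label $S$, and we set $n_{j_0-1}=1$. For $j_0\le j\le J$, each node of level $j-1$ has $n_j/n_{j-1}$ children. If its label is $A$, each child independently receives the label $A'\in\mathcal P_j$, $A'\subset A$, with probability $\gamma(A')/\gamma(A)$. Thus level $j$ has $n_j$ nodes, and any given one of them has label $A'$ with probability $\gamma(A')$.

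Let $S'$ be the union of the labels at level $J$. Let $\pi$ be the average of $\gamma_A$ over the nodes of level $J$, where $A$ is the label of the node. These labels are singletons, so (ii) holds for every outcome.

For (i), note that $S'$ meets at most $n_j$ cells of $\mathcal P_j$ for each $j\ge j_0$. So we get an admissible sequence for $S'$ by taking the trivial partition for $i\le4$ and the trace of $\mathcal P_{i+a}$ for $i\ge5$. Its cost is at most $12\operatorname{diam}S+2^{-a/2}Kw(S)$. Theorem 1 gives (i) with $C_1=12K$, again for every outcome.

For (iii), let $\Delta_j$ be the average of $D_A$ over the nodes of level $j$. Then $\Delta_{j_0-1}=1$, and $\Delta_J$ is the density of $P_\pi$. The difference $\Delta_j-\Delta_{j-1}$ is an average of $n_j$ terms $D_{A'}-D_A$, where $A'$ labels a node and $A$ labels its parent. Given the earlier levels, these terms are independent and have mean zero. Bounding variances by second moments, and using Lemma 3 and then Hölder's inequality,

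$$
\mathbf E\|\Delta_j-\Delta_{j-1}\|_2^2\le\frac1{n_j}\sum_{A\in\mathcal P_j}\gamma(A)\|D_A\|_2^2\le\frac1{n_j}\sum_{A\in\mathcal P_j}\gamma(A)^{1-2/q}\le\frac{(\#\mathcal P_j)^{2/q}}{n_j}\le n_j^{-1/2}.
$$

The differences are martingale increments, so

$$
\mathbf E\|\Delta_J-1\|_2^2\le\sum_{j\ge j_0}n_j^{-1/2}\le2^{-15}.
$$

Therefore $\mathbf E\|P_\pi-P_\gamma\|_{TV}\le\frac12\,2^{-15/2}<1/100$. Also $\mathbf E\,\pi(\Omega^c)=\gamma(\Omega^c)$. Some outcome thus satisfies (iii). □

### 3. A hard polytope

*Proof of Proposition 2.* With $\beta$ and $C_1$ from Proposition 3, let

$$
L=\lceil200/\beta\rceil,\qquad r_*=\max\{2000,\,800C_1\}.
$$

Write $r=r_d$ and $\tau=\sqrt{\varepsilon_d}\le1$, so that $r^2=\tau^2d$.

*Step 1: the polytope.* Choose $\mathbf x=(x_1,\dots,x_d)\in X^d$ such that $F=\{f\in\mathcal H:|f[\mathbf x]|\le r\}$ satisfies $w(F[\mathbf x])\ge r^2/2$.

Requiring the functions to vanish at a point $x$ costs little. If $f_1$ maximizes $f(x)$ over $F$, then every $f\in F$ can be written as $2f'+sf_1$ with $|s|\le1$, $f'\in F$ and $f'(x)=0$. So the old width is at most $r$ plus twice the new one. Doing this for each point of $X_0$, we find that $F_0=\{f\in F:f=0\text{ on }X_0\}$ satisfies

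$$
r^2/2\le8\,w(F_0[\mathbf x])+7r .
$$

Since $r>70$, there is a finite set $S\subset F_0[\mathbf x]$ with $r^2/20\le w(S)\le r^2$.

Let $\Omega$ be the set of $g\in\mathbb R^d$ satisfying the five conditions

$$
r^2/25\le\max_{t\in S}\langle g,t\rangle\le2r^2,\qquad|\langle g,\phi[\mathbf x]\rangle|\le\tau d/2, \tag{4}
$$

$$
\sum_i|g_i|\le98d,\qquad\max_{f\in\mathcal H}\langle g,f[\mathbf x]\rangle\le100\,\tau d,\qquad\max_{t\in S}\sum_i|g_i|t_i^2\le500\,r^2. \tag{5}
$$

Each fails with $\gamma$-probability at most $1/100$. For (4) this follows from (G1) and Chebyshev's inequality. For (5) it follows from Markov's inequality, once we bound the three means. The first mean is $d\sqrt{2/\pi}$. The second is at most $G_d(\sqrt d)\le\sqrt d\,G_d(r)/r=\tau d$. For the third, symmetrization and (G2) give

$$
\mathbf E\max_{t\in S}\sum_i|g_i|t_i^2\le r^2+2\,\mathbf E\max_{t\in S}\sum_ig_it_i^2\le r^2+4w(S)\le5r^2,
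$$

because squaring the coordinates is $2$-Lipschitz on $[-1,1]^d$. Thus $\gamma(\Omega^c)\le5/100$.

Take $S'$ and $\pi$ from Proposition 3. Then $w(S')\le r^2/400+2C_1r\le r^2/200$. By (G1) and Chebyshev's inequality, the set

$$
\Omega_0=\Big\{g\in\Omega:\max_{t\in S'}\langle g,t\rangle\le r^2/100\Big\}
$$

has $\gamma(\Omega_0)\ge94/100$. By (ii) and (4), the set

$$
\Omega_1=\Big\{g\in\Omega:\max_{t\in S'}\langle g,t\rangle\ge r^2/25\Big\}
$$

has $\pi(\Omega_1)=\pi(\Omega)$.

For $t\in S'$ choose $k_t\in F_0$ with $k_t[\mathbf x]=t$, and put

$$
u_t=\frac12k_t+\frac\tau{100}\phi,\qquad\mathcal K=\operatorname{conv}\big(\{0\}\cup\{u_t:t\in S'\}\big).
$$

Then $\mathcal K\subset\mathcal H$, and each element of $\mathcal K$ is a multiple of $\phi$ on $X_0$.

*Step 2: the measures.* Let $\nu$ be given, and let $\delta_z$ be the unit mass at $z$. For $g\in\mathbb R^d$ put $W_g=2d+\sum|g_i|$ and

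$$
\rho_g=\frac1{W_g}\Big(d\,\delta_{(x_0,-\tau)}+d\cdot\nu+\sum_{i=1}^d|g_i|\,\delta_{(x_i,\operatorname{sgn}g_i)}\Big).
$$

For $g\in\Omega$ the number $\lambda=d/W_g$ is at least $1/100$, and so is the mass which the marginal gives to $x_0$.

We check (b) for every $g\in\Omega$. By (5) and the symmetry of $\mathcal H$,

$$
\Big|\int yf\,d\rho_g-\lambda\int yf\,d\nu\Big|\le\frac{\tau d+100\,\tau d}{2d}\le51\tau\qquad(f\in\mathcal H).
$$

On $\mathcal K$ the integral with respect to $\nu$ vanishes. Since $\mathcal E(f_{\mathcal K})\le\mathcal E(0)$, it follows that

$$
\|f_{\mathcal K}\|_{\rho_g}^2\le2\int yf_{\mathcal K}\,d\rho_g\le102\,\tau .
$$

So the left side of (b) is at most $51\tau+\sqrt{102\tau}\le62\sqrt\tau$.

*Step 3: the target function at $x_0$.* For $g\in\Omega$ and $f\in\mathcal K$ we have

$$
W_g\big(\mathcal E(0)-\mathcal E(f)\big)=2\ell(f)-Q(f),
$$

where $\ell(f)=\langle g,f[\mathbf x]\rangle-\tau d\,f(x_0)$ and $Q(f)=W_g\|f\|_{\rho_g}^2$. By the second condition in (4),

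$$
\frac12\langle g,t\rangle-\frac{3r^2}{200}\le\ell(u_t)\le\frac12\langle g,t\rangle-\frac{r^2}{200}. \tag{6}
$$

If $g\in\Omega_0$, then $\ell\le0$ on $\mathcal K$ by (6). Hence $Q(f_{\mathcal K})=0$, and

$$
f_{\mathcal K}(x_0)=0\qquad(g\in\Omega_0). \tag{7}
$$

If $g\in\Omega_1$, then (6) gives a $t\in S'$ with $\ell(u_t)\ge r^2/200$. By (5),

$$
Q(u_t)\le2d\Big(\frac\tau{100}\Big)^2+\sum_i|g_i|\Big(\frac{t_i^2}2+2\Big(\frac\tau{100}\Big)^2\Big)\le251\,r^2 .
$$

Comparing $f_{\mathcal K}$ with $su_t$ for $s=10^{-5}$, we get

$$
2\ell(f_{\mathcal K})\ge2\ell(f_{\mathcal K})-Q(f_{\mathcal K})\ge\Big(\frac s{100}-251s^2\Big)r^2\ge2\cdot10^{-8}r^2 .
$$

On the other hand, (4) and (6) give $\ell(u_{t'})\le r^2=100\,\tau d\,u_{t'}(x_0)$ for every $t'\in S'$. By linearity, $\ell(f)\le100\,\tau d\,f(x_0)$ on all of $\mathcal K$. Thus, with $b=10^{-10}$,

$$
f_{\mathcal K}(x_0)\ge b\tau\qquad(g\in\Omega_1). \tag{8}
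$$

*Step 4: the sample cannot separate (7) from (8).* We manufacture a sample from $\xi$, without using $g$. List $|\xi_i|$ copies of $(x_i,\operatorname{sgn}\xi_i)$ for each $i$. Add $N_0$ independent draws from $\frac12(\delta_{(x_0,-\tau)}+\nu)$, where $N_0$ is an independent Poisson variable of mean $2\beta d$. Shuffle the list and keep its first $m$ entries, completing it in a fixed way if it is too short.

Given $g$, the list is a randomly ordered Poisson process of intensity $\beta W_g\rho_g$. Given also its length, its entries are therefore independent with law $\rho_g$. Since $\beta d\ge200m$, Chebyshev's inequality gives

$$
\operatorname{Prob}\{N_0<m\}\le\operatorname{Prob}\{N_0\le\beta d\}\le\frac2{\beta d}\le\frac1{100}.
$$

So, for each $g$, the law of the manufactured sample is within $1/100$ of $\rho_g^m$ in total variation.

For the given algorithm let

$$
\vartheta=\sup_{g\in\Omega}\rho_g^m\big\{|\hat f_{\mathbf z}(x_0)-f_{\mathcal K}(x_0)|\ge b\tau/2\big\}.
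$$

Run the algorithm on the manufactured sample, and consider the event $\hat f_{\mathbf z}(x_0)<b\tau/2$. When $g$ has law $\gamma$, its probability is at least $1-\vartheta-7/100$, by (7). When $g$ has law $\pi$, its probability is at most $\vartheta+\pi(\Omega^c)+1/100$, by (8). These two probabilities differ by at most $\|P_\pi-P_\gamma\|_{TV}$. By Proposition 3(iii),

$$
1-2\vartheta-\frac8{100}\le\|P_\pi-P_\gamma\|_{TV}+\pi(\Omega^c)\le\frac6{100}.
$$

Hence $\vartheta>1/3$. For some $g\in\Omega$ the error at $x_0$ is thus at least $b\tau/2$ with probability at least $1/3$. As $x_0$ has mass at least $1/100$, (a) holds for $\rho=\rho_g$ with $c=b^2/400$. □

## Chapter III: Covering Numbers and Equivalent Norms

In this chapter constants may depend on $A$, $p$ and $n$, and in Theorem C(iii) also on $\kappa$. The sign $\asymp$ means equality up to such constants.

### 1. The exact rates

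**Theorem C.** *Let $p>0$.*

(i) *If a normalized ball satisfies $\ln\mathcal N(\mathcal H,\eta)\le A\eta^{-p}$ for all $\eta>0$, then $\varepsilon_m(\mathcal H)\le C\omega_p(m)$.*

(ii) *Let $X$ be the $n$-torus and $\alpha=n/p$. The Hölder–Zygmund space $\mathcal C^\alpha(X)$ has an equivalent norm whose unit ball $\mathcal H$ is normalized and satisfies the hypothesis of* (i) *for some $A$, and on which least squares gives, for all $m$ and $\rho$,*

$$
\mathbf E\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\le Cm^{-2/(2+p)} .
$$

(iii) *For this $\mathcal H$ and every $0<\kappa\le1/2$, there is a ball $\mathcal H'$ with $(1-\kappa)\mathcal H\subset\mathcal H'\subset\mathcal H$ and $\mathcal R_m(\mathcal H')\asymp\omega_p(m)$ for all $m\ge1$.*

Part (i) is the usual chaining estimate. Since $\mathcal N(\mathcal H',2\eta)\le\mathcal N(\mathcal H,\eta)$, part (iii) shows that no algorithm can draw more from the covering hypothesis. In particular, the full logarithm at $p=2$ is necessary. For $p\ge2$, parts (ii) and (iii) give different orders of error on nearly identical spaces.

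### 2. Sums of hypothesis spaces

Part (ii) comes from the fact that, in a sum of two spaces, a uniformly small summand has little influence on the other one. This extends the coordinatewise behavior of hyperrectangles, familiar from [9], to arbitrary $\rho$.

**Proposition 4.** *Let $\mathcal A$, $\mathcal B$ and $\mathcal H=\mathcal A+\mathcal B$ be balls, with $\|f\|_\infty\le\eta$ for all $f\in\mathcal B$. Least squares over $\mathcal H$ satisfies*

$$
\mathbf E\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\le C\big(\eta^2+\varepsilon_m(\mathcal A)+1/m\big).
$$

*Proof.* Write $f_{\mathcal H}=a+b$ with $a\in\mathcal A$, $b\in\mathcal B$. In $L^2(\rho)$, the function $a$ is the projection of $y-b$ onto $\mathcal A$, and $f_{\mathcal A}$ is the projection of $y$. Projection onto a convex set is $1$-Lipschitz. So $\|a-f_{\mathcal A}\|_\rho\le\eta$, and $\|f_{\mathcal H}-f_{\mathcal A}\|_\rho\le2\eta$.

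Likewise write $f_{\mathbf z}=\hat a+\hat b$, and let $a_{\mathbf z}$ minimize $\mathcal E_{\mathbf z}$ over $\mathcal A$. The same argument shows that $\hat a-a_{\mathbf z}$ has empirical $L^2$ norm at most $\eta$. Now $(\hat a-a_{\mathbf z})/2\in\mathcal A$. Proposition 1, applied to $\mathcal A$ and the measure $\rho_X\times\delta_0$, therefore gives

$$
\mathbf E\|\hat a-a_{\mathbf z}\|_\rho^2\le2\eta^2+C(\varepsilon_m(\mathcal A)+1/m).
$$

Applied to $\rho$, it gives $\mathbf E\|a_{\mathbf z}-f_{\mathcal A}\|_\rho^2\le C(\varepsilon_m(\mathcal A)+1/m)$. We conclude by

$$
\|f_{\mathbf z}-f_{\mathcal H}\|_\rho\le3\eta+\|\hat a-a_{\mathbf z}\|_\rho+\|a_{\mathbf z}-f_{\mathcal A}\|_\rho .\qquad\square
$$

*Proof of Theorem C.* (i) Put $\tau=\sqrt{\varepsilon_m}\le1$. Dudley's entropy bound (see [17]), truncated at scale $\eta\in[0,\tau]$, gives

$$
\tau^2=\frac{G_m(\tau\sqrt m)}m\le C\Big(\eta+m^{-1/2}\int_\eta^\tau u^{-p/2}\,du\Big).
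$$

For $p<2$ take $\eta=0$ and solve for $\tau$. For $p\ge2$ there is nothing to prove if $\tau\le m^{-1/p}$. Otherwise take $\eta=m^{-1/p}$ and extend the integral to $1$.

(ii) We use a periodic wavelet basis of regularity greater than $\alpha$ (see [10, Chapter 4]). This is an orthonormal basis $\bigcup_{j\ge0}\Psi_j$ of $L^2(X)$, for the uniform probability measure, consisting of continuous functions and such that

$$
\#\Psi_j\asymp2^{jn},\qquad\sum_{\psi\in\Psi_j}|\psi|\le C2^{jn/2}.
$$

The norm of $\mathcal C^\alpha(X)$ is equivalent to $\sup_j\max_{\psi\in\Psi_j}2^{j(\alpha+n/2)}|\langle f,\psi\rangle|$. Let

$$
\mathcal H=\Big\{\sum_{j\ge0}\sum_{\psi\in\Psi_j}c_\psi\psi\ :\ |c_\psi|\le a_02^{-j(\alpha+n/2)}\Big\},
$$

with $a_0$ chosen to normalize it. The estimate $\ln\mathcal N(\mathcal H,\eta)\le A\eta^{-n/\alpha}$ is the classical entropy bound for balls of $\mathcal C^\alpha(X)$ (see [10, Chapter 4]).

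Split $\mathcal H=\mathcal A_i+\mathcal B_i$ according to whether $j<i$ or $j\ge i$. Then $\dim\mathcal A_i\le C2^{in}$, and $\|f\|_\infty\le C2^{-i\alpha}$ on $\mathcal B_i$. Let $i\ge0$ be the largest integer with $2^{i(2\alpha+n)}\le m$. Proposition 4 for $\mathcal A_{i+1}+\mathcal B_{i+1}$, together with Lemma 1(i), bounds the expected squared error by

$$
C\big(2^{-2i\alpha}+2^{in}/m\big)\le Cm^{-2/(2+p)} .
$$

(iii) Keep this $i$ and draw $\mathbf x\in X^m$ uniformly. For $\psi\in\Psi_j$ with $2^{jn}\le m$,

$$
\mathbf E|\psi[\mathbf x]|^2=m,\qquad\mathbf E|\psi[\mathbf x]|^4\le m^2+Cm2^{jn}\le Cm^2 .
$$

By Hölder's inequality, $\mathbf E|\psi[\mathbf x]|\ge c\sqrt m$.

The set $\mathcal B_i[\mathbf x]$ is a sum of segments, so its width is the sum of their widths. It lies in the Euclidean ball of radius $r=C\sqrt m\,2^{-i\alpha}$. Hence

$$
G_m(r)\ge\mathbf E\,w(\mathcal B_i[\mathbf x])\ge c\sqrt m\sum_{j\ge i,\ 2^{jn}\le m}2^{j(n/2-\alpha)}\ge c\,m\,\omega_p(m).
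$$

In the last step we use the first term if $p<2$, the last term if $p>2$, and all the terms if $p=2$.

Since $r^2\le Cm\cdot m^{-2/(2+p)}\le Cm\,\omega_p(m)$, Lemma 1(iv) gives $\varepsilon_m(\mathcal H)\ge c\,\omega_p(m)$. Take $\mathcal H'$ from Theorem A. The lower bound follows from that theorem for $m\ge m_0$, and from Lemma 2 for the finitely many remaining $m$. The upper bound follows from (i) and Proposition 1. □

### 3. Final remarks

*Remark 2.* In the proofs of Theorems A and B, the error is detected at the single point $x_0$, whose probability is bounded below. Its own outputs are seen many times. The difficulty comes from the shape of the hypothesis space, which ties the value at $x_0$ to the quality of the fit elsewhere.

*Remark 3.* We have not determined $\mathcal R_m(\mathcal H)$ for a prescribed norm. Theorem C shows that a formula for it must be sensitive to arbitrarily small changes of that norm. Our hard measures have finite support and an unknown marginal, as the setting of [7] allows. We do not treat the case of a known marginal, and we have not tried to optimize the constants.

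## Appendix: The upper bound

*Proof of Proposition 1.* We follow the offset argument of [11]. Let $P$ and $P_m$ denote integration with respect to $\rho$ and to the empirical measure. For $f\in\mathcal K$ put

$$
h=f-f_{\mathcal K}\in2\mathcal H,\qquad\ell_f=(f-y)^2-(f_{\mathcal K}-y)^2,\qquad\varphi_f=2\ell_f-h^2/2 .
$$

At each point of $Z$, $\varphi_f$ is a $10$-Lipschitz function of $h(x)$. Since $P\ell_f\ge Ph^2$ by (1),

$$
P\ell_f-2P_m\ell_f\le(P-P_m)\varphi_f-\tfrac12(P+P_m)h^2 .
$$

Introduce an independent second sample and independent random signs $\sigma_i$. Symmetrization bounds the expected supremum of the right side by

$$
\frac2m\,\mathbf E\sup_{f\in\mathcal K}\sum_{i=1}^m\Big(\sigma_i\varphi_f(z_i)-\tfrac12h(x_i)^2\Big).
$$

The contraction principle remains valid in the presence of an additive term which does not depend on the signs [12]. It allows us to replace $\varphi_f(z_i)$ by $10h(x_i)$. By Jensen's inequality we may then replace $\sigma_i$ by $\sqrt{\pi/2}\,g_i$.

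Let $r=r_m$ and $\Xi=\max\{\langle g,t\rangle:t\in\mathcal H[\mathbf x],\ |t|\le r\}\ge0$. Write $h[\mathbf x]=2t$ with $t\in\mathcal H[\mathbf x]$. By convexity, $\langle g,t\rangle\le\Xi\max\{1,|t|/r\}$. The supremum is therefore at most

$$
\sup_{s\ge0}\big(26\,\Xi\max\{1,s/r\}-2s^2\big)\le26\,\Xi+85\,\Xi^2/r^2 .
$$

For each $\mathbf x$ we have $\mathbf E\,\Xi\le r^2$ and, by (G1), $\mathbf E\,\Xi^2\le r^4+r^2$. This gives the bound $C(r^2+1)/m$. The remaining assertions follow from $\mathcal E_{\mathcal K,\mathbf z}(f_{\mathbf z})\le0$ and Lemma 1(ii). □
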